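# Architecture for independent sources in unknown networks: separation to within a fixed number of bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any system which communicates independent sources, each to one destination, over an unknown medium. Judge each reproduction by the probability that it violates a fidelity criterion, and permit random coding. We prove that the system can be replaced by compression followed by reliable delivery of variable-length packets, provided that each source is given a noiseless side link of $2\log_2(1/\eta)+7$ bits. Each error probability grows by at most $\eta$, and the use of the medium is unchanged. The number of bits does not depend on the block length, the network, the source statistics or the fidelity criteria, which need not be additive. Each source block must be available when transmission starts and be coverable by countably many reproductions. In the worst case, the size of the side link is optimal to within 40 bits. Over a known discrete memoryless network, $O(\log(2/\eta))$ extra channel uses replace the side link.

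**Keywords:** Source-channel separation, finite block length, non-additive distortion, packet networks

## 1. Introduction

A layered architecture is useful when a narrow interface between its layers costs little. In communication the interface consists of bits, and the separation theorem is its justification. That theorem concerns a limit of long blocks, usually for memoryless sources and additive distortion. Speech and video have memory, their quality is not a sum over samples, and they are sent in blocks of limited length. At finite block length, joint source-channel coding is known to beat separation at a fixed rate.

In this paper we ask how much a digital interface can cost, in the worst case over sources, fidelity criteria, networks and block lengths. We make the following assumptions:

- The sources are independent, and each has one destination.
- Each reproduction is either acceptable or not, and performance is the probability that it is not. Countably many reproductions suffice to serve almost every source block.
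- A source block is available before its transmission starts.
- Each sender shares randomness with its receiver, and the medium has no access to it.

The interface carries *packets*. These are bit strings whose length has an agreed distribution and whose contents are arbitrary. We prove that if an extra error probability $\eta$ is tolerated, then the worst-case cost of this interface is

$$2\log_2(1/\eta)+O(1)\quad\text{bits per source.}$$

The cost is measured by the size of a noiseless side link, and the $O(1)$ term lies between $-33$ and $7$. For example, 20 bits suffice for $\eta=0.01$, whether the source block is one sample or an hour of video. At most $\lceil 2/\eta\rceil$ different packet lengths are used. Order $1/\eta$ lengths are necessary in the worst case if energy consumption is not to increase.

The side link can be removed in two important cases. Over a known discrete memoryless network, it is replaced by $O(\log(2/\eta))$ further channel uses. *Under the above assumptions, joint coding therefore has no second-order advantage over packets in any such network*, even one whose capacity region is unknown. Over an unknown medium, sources of positive dispersion need no side link at all, and the extra error tends to zero with the block length.

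Section 2 discusses previous work, and Section 3 gives the model. Section 4 explains the idea of the construction. Section 5 defines separation architectures. Section 6 proves the basic theorems. Section 7 uses them to prove the separation theorems, and then proves the lower bounds. Section 8 concludes.

## 2. Previous Work

Shannon (1959) proved separation with a fidelity criterion for one known channel. Agarwal and Mitter (2010), our starting point, proved it for independent i.i.d. sources with additive distortion over an unknown network. Following Agarwal, Sahai and Mitter (2006), they embed messages in simulated source blocks and feed these to the existing system, so that the medium sees no change. We use this method. Tian, Chen, Diggavi and Shamai (2014) independently proved separation for unicast over known networks, under expected distortion.

Agarwal, Mitter and Sahai (2013) interpret the result as a duality between covering and packing. They point out that random codes are essential for general unknown channels, and they conjecture extensions to many stationary ergodic sources. The case of $\psi$-mixing sources is proved in Agarwal, Mitter and Sahai (2017). Elkayam and Feder (2013) treat a general channel and general sources which satisfy a sphere-packing optimality condition. All these results concern limiting rates and restrict the source. Our main theorem takes no limit, assumes no ergodicity or additivity, and has a matching lower bound.

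For one memoryless channel, Wang, Ingber and Kochman (2011) and Kostina and Verdú (2013) found the second-order performance of joint coding. They showed that fixed-rate separation does not attain it in general. The first of these papers attains it with one source code per type and unequal error protection, an idea that goes back to Csiszár (1980). See also Bocharova et al. (2014). Thus an interface with several rates is not new. In those works it is evaluated against computed limits for a particular channel, and such limits are unavailable for general networks. We compare it directly with an arbitrary given system.

Two tools are borrowed from combinatorial optimization. One is greedy covering (Johnson, 1974; Lovász, 1975). The other is to sort objects into equal groups, discard the largest group and shift the rest by one, as Fernandez de la Vega and Lueker (1981) do for bin packing. Our lower-bound example hides a scale parameter, in the spirit of the examples showing that one-shot channel simulation needs a logarithmic term (see Li and El Gamal, 2018). Lemma 8 is a pointwise converse of the kind used by Kontoyiannis (2000).

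## 3. Model of the given system

Finitely many users are connected to a medium. There are $K$ *sessions*. Session $k$ has a sender and a different user as its receiver. A user may take part in several sessions and may also act as a relay.

The sender of session $k$ holds a *frame* $X_k$ with distribution $P_k$ on $\mathcal X_k$. The frame is the whole source block, and may be a finite sequence or a waveform. The receiver produces $Y_k\in\mathcal Y_k$. All spaces are standard Borel. The frames are independent of each other and of all randomness in the medium and the modems.

The fidelity criterion is a measurable set $S_k\subset\mathcal X_k\times\mathcal Y_k$ of acceptable pairs. For instance, $S_k=\{(x,y):d(x,y)\le D\}$ for any measurable $d$. The *ball* of a reproduction $y$ is

$$B_k(y)=\{x:(x,y)\in S_k\}.$$

Throughout, sources are *coverable*: countably many balls cover a set of probability one. This holds for a countable alphabet in which every frame has an acceptable reproduction. It also holds for a positive distance threshold in a separable metric space.

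The medium $\mu$ belongs to an arbitrary set $\mathcal M$. The modems do not depend on $\mu$. They may use feedback, relaying and common randomness. We use only the following description. For each $\mu$, the system is a transition probability from the frames to the reproductions and the *transcript*, which is the record of all inputs and outputs of the medium. The error probability of session $k$ is

$$\epsilon_k(\mu)=\Pr\big((X_k,Y_k)\notin S_k\big).$$

It need not be small.

*Notation:* Logarithms are to base 2. For $0<\delta<1$, $M_k(\delta)$ is the least number of balls whose union has probability at least $1-\delta$. It is the size of the best fixed-length source code with error $\delta$. We drop the index $k$ when discussing a single session.

## 4. Spirit of the construction: High Level

Since the medium is unknown, we keep the given modems and feed them simulated frames with exactly the original distribution. Every session then sees the same interference as before.

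For an i.i.d. source, it is enough to draw the codewords from the source distribution. For a general source this fails. If the frame is silence with probability one half, then half of the codewords coincide. Nor can we simply avoid silence, because other sessions may depend on it.

We therefore cover the source greedily, and call a frame hard if it is covered late. A frame covered by step $j$ can be described with about $\log j$ bits. Among the frames still uncovered at step $j$, every ball has probability $O(1/j)$, since otherwise the greedy rule would have made faster progress. So random codewords drawn from those frames can be told apart from any acceptable reproduction. *One ordering gives both a source code for the easier frames and a channel code made of the harder frames.*

Cut the ordering into $m$ classes of equal probability. The description of a real frame in class $i$ is carried by a simulated frame from class $i+1$. The hardest real class is abandoned and is assigned to the easiest simulated class. The simulated frame then has exactly the right distribution.

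Abandoning one class costs $1/m$, so $m$ must be of order $1/\eta$. The receiver has $O(m)$ false candidates on average, and $s$ extra bits reduce their number by a factor $2^s$. Hence $2^s$ must be of order $1/\eta^2$. Section 7.3 shows that no other construction does substantially better.

## 5. Communication of packets and error

*Definition:* A *packet* is a finite, possibly empty, binary string $w$, with length $|w|$. A *source code* maps a frame to a packet and a packet to a reproduction. It may be randomized, independently of everything else. Its *compression error* $\delta_k$ is the probability of an unacceptable reproduction when the packet arrives intact.

*Definition:* Let $\lambda_1,\dots,\lambda_K$ be distributions on the nonnegative integers. Random packets $(W_1,\dots,W_K)$ are *admissible traffic* if

- their lengths are independent, with distributions $\lambda_k$, and
- the packets are independent of the randomness of the medium and of the modems that carry them.

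Their contents are otherwise arbitrary.

*Definition:* A *packet layer* for $(\lambda_k)$ is a set of modems which take $W_k$ at the sender of session $k$ and produce $\hat W_k$ at its receiver. The receiver is not told the length. The *loss* is

$$\xi_k(\mu)=\sup\ \Pr(\hat W_k\ne W_k),$$

where the supremum is over admissible traffic. The layer has *overhead* $s$ if each session uses, besides the medium, a noiseless link of $s$ bits from its sender to its receiver. The layer is *transparent* if the transcript has the same distribution as in the given system, for every $\mu$ and all admissible traffic.

*Definition:* A *separation architecture* consists of a source code for each session and a packet layer for the resulting length distributions. Its *error* in session $k$ is $\delta_k+\xi_k(\mu)$.

*Note:* This error is an upper bound on the end-to-end probability of an unacceptable reproduction. Every wrongly delivered packet is counted, even if it happens to decompress acceptably. Without that rule, an analog scheme could pass as a digital one.

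*Note:* A transparent layer consumes the same energy, bandwidth and time on the medium as the given system.

## 6. Basic Theorems

**Lemma 1.** *For every coverable source there are reproductions $y_1,y_2,\dots$ and numbers $\sigma_1\ge\sigma_2\ge\dots\ge0$ with the following properties. The index $J=\min\{j:X\in B(y_j)\}$ is almost surely finite, and for all $y$ and $j$,*

$$\Pr\big(X\in B(y),\ J\ge j\big)\le\sigma_j. \tag{1}$$

*Moreover,*

$$\sigma_j\le \frac2j,\qquad \sum_{r\ge0}2^r\sigma_{2^r}\le4. \tag{2}$$

*Proof.* Put $R_0=\mathcal X$. Given $R_{j-1}$, let $\sigma_j=\sup_yP(B(y)\cap R_{j-1})$. Choose $y_j$ with $P(B(y_j)\cap R_{j-1})\ge\sigma_j/2$, and put $R_j=R_{j-1}\setminus B(y_j)$.

The $\sigma_j$ are nonincreasing, and (1) holds by definition. The removed sets are disjoint, so $\sum_j\sigma_j\le2$. This gives $\sigma_j\le2/j$. It also gives the second part of (2), because

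$$2^r\sigma_{2^r}\le2\sum_{2^{r-1}<j\le2^r}\sigma_j .$$

Since $\sigma_j\to0$, every ball meets $\bigcap_jR_j$ in a null set. By coverability, this intersection is itself null. ∎

*Notation and definitions:* Fix integers $m\ge1$ and $s\ge0$. Let $F(j)=\Pr(J\le j)$. Let $V$ be uniform on $(0,1)$ and independent of $X$. Then

$$U=F(J-1)+V\big(F(J)-F(J-1)\big)$$

is uniform on $(0,1)$. So the *class* $I=\lceil mU\rceil$ is uniform on $\{1,\dots,m\}$.

Put $j_0=1$, and $j_i=\min\{j:F(j)\ge i/m\}$ for $1\le i<m$. Almost surely $F(J-1)<U<F(J)$, and therefore

$$J\ge j_{I-1},\qquad\text{and}\qquad J\le j_I\ \text{ if } I<m. \tag{3}$$

Define

$$\ell_i=\max\{\lceil\log j_i\rceil-s,\ 0\},\qquad 0\le i<m.$$

Let $\lambda^\circ$ be the distribution of $\ell_i$ when $i$ is uniform on $\{0,\dots,m-1\}$. None of these objects depends on the medium or the modems.

We first communicate packets in place of the frames.

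**Theorem 2.** *For any system as in Section 3, there is a transparent packet layer for $(\lambda^\circ_1,\dots,\lambda^\circ_K)$, with overhead zero, such that*

$$\xi_k(\mu)\le\epsilon_k(\mu)+8m2^{-s}\qquad\text{for all }k\text{ and all }\mu\in\mathcal M.$$

*Proof.* Consider one session. For $\ell$ in the support of $\lambda^\circ$, the event $\{\ell_{I-1}=\ell\}$ has probability $\lambda^\circ(\ell)\ge1/m$. Let $P^{(\ell)}$ be the distribution of $X$ given this event. Then

$$\sum_\ell\lambda^\circ(\ell)P^{(\ell)}=P. \tag{4}$$

If $\ell\ge1$, then on this event (3) gives $J\ge j_{I-1}>2^{\ell+s-1}$. By (1), $P^{(\ell)}(B(y))\le m\,\sigma_{2^{\ell+s-1}}$ for every $y$. Summing over the positive $\ell$ in the support and using (2),

$$\sum_{\ell\ge1}2^\ell P^{(\ell)}(B(y))\ \le\ m2^{1-s}\sum_{r\ge0}2^r\sigma_{2^r}\ \le\ 8m2^{-s}\qquad\text{for every }y. \tag{5}$$

*The code.* For every string $w$ whose length is in the support of $\lambda^\circ$, the sender and receiver draw a codeword $\tilde X(w)$ from $P^{(|w|)}$. All codewords of all sessions are independent, and are drawn using fresh common randomness.

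The sender gives $\tilde X(W)$ to its old modem. The receiver obtains $Y$ from its old modem. It calls a *nonempty* string $w$ a candidate if $\tilde X(w)\in B(Y)$. If there is exactly one candidate, it outputs that string. Otherwise it outputs the empty string.

*Transparency.* Given the packets $(w_1,\dots,w_K)$, the inputs to the old modems have distribution $\prod_kP_k^{(|w_k|)}$. The lengths are independent, so by (4) the unconditional distribution is $\prod_kP_k$. These inputs are independent of the randomness of the given system. Hence the inputs, the transcript and the reproductions have their original joint distribution. In particular,

$$\Pr\big(\tilde X_k(W_k)\notin B_k(Y_k)\big)=\epsilon_k(\mu).$$

*Loss.* Given the packets, the codewords that were not sent are independent of $Y_k$. By (5) and the union bound, the probability that some string other than $W_k$ is a candidate is at most $8m2^{-s}$. Suppose that there is no such candidate and that $\tilde X_k(W_k)\in B_k(Y_k)$. Then the output is correct, whether or not $W_k$ is empty. ∎

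*Note:* The layer may be installed in only some of the sessions. If the packets are independent of the frames of the remaining sessions, the same proof applies. Those frames and their reproductions keep their joint distribution.

Next we communicate different sources in place of the given ones.

**Theorem 3.** *Fix $m\ge3$ and $s\ge0$. Give each session a new coverable source and fidelity criterion, with covering numbers $M'_k$, and let the new frames be independent. Suppose that for every $k$,*

$$4m2^s\,M'_k\Big(\delta+\frac1{2m}\Big)\le M_k(\delta)\qquad\text{for }\delta=\frac1m,\frac2m,\dots,\frac{m-2}m. \tag{6}$$

*Then the new frames can be communicated in place of the old ones by a separation architecture with a transparent layer, overhead zero, and error at most $\epsilon_k(\mu)+2/m+8m2^{-s}$.*

*Proof.* Primes refer to the new source. Fix $1\le i\le m-2$. Put $\delta=1-(i+1)/m$ and $\delta'=\delta+1/(2m)$.

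The first $j_{i+1}$ greedy balls of the old source cover probability at least $1-\delta$. Hence $M(\delta)\le j_{i+1}$.

For the new source, apply (1) and (2) to each ball of an optimal cover with error $\delta'$. Together with the minimality of $j'_i$, this gives

$$1-\frac im<\Pr(J'\ge j'_i)\le\delta'+\frac{2M'(\delta')}{j'_i}.$$

Since $1-i/m-\delta'=1/(2m)$, we get $j'_i<4mM'(\delta')$. By (6),

$$j'_i\le2^{-s}M(\delta)\le2^{-s}j_{i+1}\le2^{\ell_{i+1}}. \tag{7}$$

If $I'\le m-2$, the source encoder writes $J'-1$ with exactly $\ell_{I'+1}$ bits. This is possible by (3) and (7). If $I'=m-1$ it outputs $\ell_0$ zeros, and if $I'=m$ it outputs $\ell_1$ zeros. The source decoder reads the packet as an integer $a$ and outputs $y'_{a+1}$.

The compression error is at most $2/m$, and the length distribution is exactly $\lambda^\circ$. Theorem 2 completes the proof. ∎

*Note:* Take the new source to be $\lfloor nR'\rfloor$ uniform bits which must be reproduced exactly. Suppose that the old source at block length $n$ satisfies $\liminf_n n^{-1}\log M(\delta)>R'$ for every $\delta$. Then (6) holds for large $n$. So the theorem of Agarwal and Mitter (2010) on communicating messages in place of a source holds for every coverable source with a strong converse.

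## 7. Application to Information Theory: Separation at finite block length

### 7.1 Universal separation to within a fixed number of bits

**Theorem 4.** *Consider any system as in Section 3, with independent coverable sources, and permit random coding. For every $0<\eta<1$ there is a separation architecture such that:*

1. *the overhead is at most $2\log(1/\eta)+7$;*
2. *the error of session $k$ is at most $\epsilon_k(\mu)+\eta$, for every $k$ and every $\mu\in\mathcal M$;*
3. *the packet layer is transparent;*
4. *each session uses at most $\lceil2/\eta\rceil$ packet lengths, and its source code depends only on its source, its fidelity criterion and $\eta$.*

*Proof.* Take $m=\lceil2/\eta\rceil$ and $s=\lfloor2\log(1/\eta)\rfloor+7$.

If $I<m$, the source encoder writes $J-1$ with exactly $\ell_I+s$ bits. This is possible because $J\le j_I\le2^{\ell_I+s}$. If $I=m$, it outputs $\ell_0+s$ zeros. The source decoder reads the packet as an integer $a$ and outputs $y_{a+1}$. The compression error is at most $1/m$.

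The packet length minus $s$ has distribution $\lambda^\circ$. The packet layer sends the last $s$ bits over the side link, and the other bits by Theorem 2. Since $2/\eta\le m\le3/\eta$ and $2^{-s}\le\eta^2/64$, the error exceeds $\epsilon_k(\mu)$ by at most

$$\frac1m+8m2^{-s}\le\frac\eta2+\frac{3\eta}8<\eta.\qquad∎$$

### 7.2 Separation without a side link

A *discrete memoryless network* has finite input and output alphabets at each user. At every time, the outputs are drawn from a fixed transition probability given the current inputs.

**Theorem 5.** *Fix a known discrete memoryless network and the sender and receiver of each session. There is a constant $\kappa$, depending only on these, with the following property. Suppose that a code with $n$ uses of the network communicates independent coverable sources with error probabilities $\epsilon_k$. Then for every $0<\eta<1$ there is a separation architecture with random coding and overhead zero which has errors at most $\epsilon_k+\eta$ and uses the network at most*

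$$n+\kappa\log(2/\eta)$$

*times. The transcript of the first $n$ uses has its original distribution.*

*Proof.* Consider deterministic causal strategies of finite duration for all users, in which only the strategy of the sender of session $k$ depends on a bit. Call the session *connected* if, for some such strategies, the distribution of its receiver's observations depends on the bit.

For a connected session, repeating these strategies gives a binary-input memoryless channel of positive capacity. On any such channel, the maximal error probability decays exponentially with the block length at some positive rate (Gallager, 1968, Section 5.6). So $s$ bits can be delivered with error at most $\eta/2$ in $O(s+\log(2/\eta))$ uses of the network.

Apply Theorem 4 to the connected sessions, with $\eta/2$ in place of $\eta$. After the first $n$ uses, deliver the side-link bits in the way just described, one session at a time. Since $s\le9\log(2/\eta)$, this takes at most $\kappa\log(2/\eta)$ uses.

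Now suppose that session $k$ is not connected. In the given code, fix the other frames and all randomness of the modems. Any two values of $X_k$ then define strategies of the above kind, so they give the receiver the same distribution of observations. Thus $Y_k$ is independent of $X_k$, and

$$1-\epsilon_k\le\sup_yP_k(B_k(y)).$$

Empty packets and a constant reproduction therefore achieve error at most $\epsilon_k+\eta$. The sender feeds its old modem an independent sample from $P_k$, so that the other sessions are unaffected. ∎

*Note:* With $\eta=1/n$, the cost is $O(\log n)$ channel uses. Hence joint coding and packet-based separation have the same optimal performance up to and including terms of order $\sqrt n$. This conclusion does not require either optimum to be computed.

For the next theorem, the medium is again unknown and arbitrary.

**Theorem 6.** *Consider a sequence of systems as in Section 3, indexed by $n$, with a fixed number of sessions, and permit random coding. Suppose that the covering numbers $M_{k,n}$ satisfy*

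$$M_{k,n}(\delta)/M_{k,n}(\delta')\to\infty\qquad\text{for all }k\text{ and all }0<\delta<\delta'<1. \tag{8}$$

*Then there are separation architectures for the same sources and fidelity criteria, with transparent layers and overhead zero, whose errors exceed those of the given systems by $o(1)$, uniformly over the medium.*

*Proof.* Fix $m\ge3$ and $s=\lceil2\log m\rceil$. In Theorem 3, let the new sources be the same as the old ones. By (8), condition (6) holds for all large $n$. The extra error is then at most $10/m$. Let $m$ tend to infinity sufficiently slowly with $n$. ∎

*Note:* Condition (8) holds whenever, for each fixed $\delta$,

$$\log M_n(\delta)=nR+\sqrt{nV_0}\,\Phi^{-1}(1-\delta)+O(\log n)$$

with dispersion $V_0>0$. Here $\Phi$ is the standard normal distribution function. Kostina and Verdú (2012, Theorem 12) prove this expansion for i.i.d. sources with additive distortion, under regularity conditions. Two examples with $V_0>0$ are:

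- a unit-variance Gaussian source with squared error and $0<D<1$;
- a Bernoulli($p$) source with Hamming distortion and $0<D<p<1/2$.

For these sources, separation needs no slack in distortion or in bandwidth.

### 7.3 The overhead cannot be reduced

*Definition:* For an integer $q\ge2$, the system $\Sigma_q$ has one session and a known medium, which is used once. Call $t\in\{q+1,\dots,2q\}$ a *level*, and let $\mathcal Z$ be a set of size $2^{2q+1}$.

- The frame is $X=(T,Z)$, where the level $T$ and the point $Z\in\mathcal Z$ are independent and uniform.
- A reproduction is a family of lists $\Lambda_t\subset\mathcal Z$, one for each level, with $|\Lambda_t|=2^{-t}|\mathcal Z|$. It is acceptable if $Z\in\Lambda_T$.
- The medium takes an input $(t,z)$, at an energy cost $t$, and outputs a reproduction with independent lists. The list $\Lambda_t$ is uniform among the lists of its size that contain $z$. Every other list is uniform among all lists of its size.

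Uncoded transmission has error zero and mean energy $\mathbb ET$. The next theorem applies to all separation architectures, whether or not they are built on top of the uncoded system.

**Theorem 7.** *Let $0<\eta\le1/4$. Consider a separation architecture for $\Sigma_q$ with overhead $s$ and error at most $\eta$. Suppose that its mean energy is at most $\mathbb ET+2$ under all admissible traffic.*

1. *If $q=\lfloor1/\eta\rfloor$, then $s\ge2\log(1/\eta)-33$.*
2. *If $q$ is large enough in terms of $s$ and $\eta$, then at least $1/(100\eta)$ packet lengths are used.*

*Notation:* Let $L$ be the length of the packet produced by the source code, and let $\lambda$ be its distribution. Put $\iota(l)=l-\log\lambda(l)$. Let $G$ be the event that this packet decompresses acceptably, so that $\Pr(G^c)\le\eta$.

We bound the source code and the packet layer separately.

**Lemma 8.** *For every $g\ge0$,*

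$$\Pr(G,\ L\le T-g)\le2^{1-g},\qquad \Pr\big(G,\ \iota(L)\le T+\log q-g\big)\le2^{1-g}.$$

*Proof.* Fix the randomness of the source code. The packets of length $l$ give at most $2^l$ reproductions. Their lists at level $t$ cover at most a fraction $2^{l-t}$ of $\mathcal Z$. Averaging over the randomness,

$$\Pr(G,\ T=t,\ L=l)\le2^{l-t}/q.$$

Summing over $l\le t-g$ and then over $t$ gives the first bound.

The condition $\iota(l)\le t+\log q-g$ is equivalent to $2^{l-t}/q\le\lambda(l)2^{-g}$. For fixed $l$, the terms which satisfy it form a geometric series in $t$, with sum at most $\lambda(l)2^{1-g}$. Summing over $l$ gives the second bound. ∎

**Lemma 9.** *Feed the packet layer a packet $W$ with length distribution $\lambda$ and uniform contents. Let $\tilde T$ be the level of the resulting medium input, and put $\Delta=\iota(|W|)-\tilde T$. For every real $a$,*

$$\Pr(\Delta\ge a)\le5\eta+\sqrt{32\eta\,2^{s-a}}+2^{s+2-q-a}.$$

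*Proof.* Condition on all randomness of the layer, and let $\beta$ be the conditional probability of a wrong packet. A packet $w$ has probability $p(w)=2^{-\iota(|w|)}$. It is now mapped to a fixed input $(t_w,z_w)$ and a fixed side-link word $v_w$. Put $\Delta_w=\iota(|w|)-t_w$.

*The optimal decoder.* Relative to the uniform distribution on reproductions, the medium output given $w$ has density $2^{t_w}\mathbf 1\{z_w\in\Lambda_{t_w}\}$. Call $w$ *consistent* if $z_w\in\Lambda_{t_w}$ and $v_w$ is the received word. The posterior probability of a consistent packet is proportional to $p(w)2^{t_w}=2^{-\Delta_w}$.

List the packets of positive probability in order of increasing $\Delta_w$, breaking ties arbitrarily. This is possible because only finitely many have $\Delta_w$ below any given bound. The decoder which outputs the first consistent packet is optimal, so its error probability is at most $\beta$.

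Discard each packet whose triple $(t_w,z_w,v_w)$ equals that of an earlier packet. The optimal decoder never outputs a discarded packet, so these have total probability at most $\beta$. Let $A$ be the set of remaining packets with $\Delta_w\ge a$, and put $\theta=p(A)$. Then the conditional probability of $\Delta\ge a$ is at most $\theta+\beta$. For $w\in A$,

$$p(w)\le2^{-a}2^{-t_w}\le2^{-a-q}. \tag{9}$$

*Confusion with earlier packets.* The *rivals* of $w\in A$ are the earlier packets of $A$ with the same side-link word. Let $f(w)$ be their total probability. Their medium inputs differ from each other and from the input of $w$.

Suppose that $w$ is sent. Every list has at least two elements, so each rival $w'$ is consistent with probability at least $2^{-t_{w'}-1}$, even if $t_{w'}=t_w$. Different lists are independent. Within one list, knowing that some points are absent only increases the chance that another point is present. By (9), the probability that no rival is consistent is therefore at most

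$$\prod_{w'}\big(1-2^{-t_{w'}-1}\big)\le\exp\big(-2^{a-1}f(w)\big). \tag{10}$$

If some rival is consistent, the optimal decoder errs.

*Counting.* Suppose that $\theta>2^{s+2-a-q}$, and put $f_0=\theta2^{-s-2}$. For each side-link word, the packets of $A$ with that word and with $f(w)<f_0$ form an initial segment. By (9), its probability is at most $f_0+2^{-a-q}$. The sum over all $2^s$ words is less than $\theta/2$.

So packets of total probability at least $\theta/2$ have $f(w)\ge f_0$. By (10),

$$\beta\ge\frac\theta2\Big(1-\exp\big(-\theta2^{a-s-3}\big)\Big)\ge\frac\theta4\min\{1,\ \theta2^{a-s-3}\}.$$

Whether or not the supposition holds, it follows that

$$\theta\le4\beta+\sqrt{32\beta\,2^{s-a}}+2^{s+2-a-q}.$$

Add $\beta$ and average over the randomness of the layer. The lemma follows from $\mathbb E\beta\le\eta$ and the concavity of the square root. ∎

*Proof of Theorem 7, part 1.* Here $1/(2\eta)\le q\le1/\eta$. Put $\bar\iota(l)=\min\{\iota(l),3q\}$.

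Since $T+\log q\le3q$, the difference $T+\log q-\bar\iota(L)$ is at most $3q$. It is also at most the positive part of $T+\log q-\iota(L)$. Use the first bound on $G^c$, and use the second with Lemma 8 on $G$:

$$\mathbb E\big[T+\log q-\bar\iota(L)\big]\le3q\eta+\int_0^\infty2^{1-g}\,dg<6.$$

Put $\bar\Delta=\bar\iota(|W|)-\tilde T$. The lengths $|W|$ and $L$ have the same distribution, and $\mathbb E\tilde T\le\mathbb ET+2$. Hence

$$\mathbb E\bar\Delta\ge\log q-8. \tag{11}$$

On the other hand, $\bar\Delta\le\min\{\Delta,2q\}$. Let $a_0=s+\log(32\eta)$, which is at least $-q$. Integrate the bound of Lemma 9 over $a_0\le a\le2q$, a range of length at most $3q$:

$$\mathbb E\bar\Delta\le a_0+\int_{a_0}^\infty\Pr(\bar\Delta\ge a)\,da\le a_0+15q\eta+\frac2{\ln2}+\frac{2^{-q}}{8\eta\ln2}.$$

Now $q\eta\le1$, and $2^{-q}/(8\eta)\le q2^{-q}/4\le1/8$. Thus

$$\mathbb E\bar\Delta\le a_0+19=s+\log\eta+24. \tag{12}$$

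By (11) and (12),

$$s\ge\log q+\log(1/\eta)-32\ge2\log(1/\eta)-33.$$

*Proof of part 2.* Suppose that $r<1/(100\eta)$ lengths are used. Put $g=\sqrt q$ and $\bar L=\min\{L,3q\}$. Terms $o(1)$ refer to $q\to\infty$ with $s$ and $\eta$ fixed.

Since $l\le\iota(l)$, Lemma 9 with $a=s+g$ gives $\Pr(|W|-\tilde T\ge s+g)\le5\eta+o(1)$. Also $\min\{|W|,3q\}-\tilde T\le2q$ always. With the energy bound, this gives

$$\mathbb E\bar L-\mathbb ET\le(10\eta+o(1))\,q. \tag{13}$$

Let $H$ be the event that $G$ holds and $L>T-g$. By Lemma 8, $\Pr(H^c)\le\eta+o(1)$. We have $\bar L-T\ge-g$ on $H$, and $\bar L-T\ge-2q$ always.

Call a level $t$ *near* if $l-q/(2r)<t\le l+g$ for some length $l$ in use. At most $q/2+r(g+1)$ levels are near. So, with probability at least $1/2-\eta-o(1)$, the event $H$ holds and $T$ is not near. In that case $\bar L-T\ge q/(2r)$. Since $\eta\le1/4$,

$$\mathbb E\bar L-\mathbb ET\ge\Big(\frac1{8r}-2\eta-o(1)\Big)q\ge(10.5\,\eta-o(1))\,q.$$

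This contradicts (13) for large $q$. ∎

*Note:* In part 1, a second session can take the place of the energy constraint. Add two new users who must communicate $b=\lceil3\log(1/\eta)\rceil$ uniform bits exactly. Their link carries $b$ bits, but erases all of them with probability $(t-q)/q$, where $t$ is the level sent in the first session.

Uncoded transmission has error at most $(\mathbb ET-q)/q$ in the second session. Any architecture with overhead $s$ has error at least $(\mathbb E\tilde T-q)/q-2^{s-b}$ there. Suppose that $s\le2\log(1/\eta)$, since otherwise there is nothing to prove. Staying within $\eta$ of the uncoded error then forces

$$\mathbb E\tilde T\le\mathbb ET+q(\eta+2^{s-b})\le\mathbb ET+2.$$

So the overhead in Theorem 4 is optimal to within 40 bits even if only the error probabilities have to be preserved.

## 8. Discussion and Conclusion

For independent unicast sources, with random coding and one acceptance criterion per frame, a packet interface costs $2\log(1/\eta)+O(1)$ bits per source in the worst case. Memory in the source, a non-additive measure of quality, a finite block length and ignorance of the network do not raise this cost.

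For example, consider independent speakers who share a wireless medium. An analog system may owe its performance to the fact that some speakers are silent while others are active. It may also be judged by a perceptual test with no single-letter description. Theorem 4 covers both features. All that the network needs to know about a speaker is the distribution of the packet length. Theorem 7 shows that this distribution cannot in general be replaced by a single rate.

The results do not cover expected distortion, or guarantees at several quality levels or deadlines for the same frame. They do not cover dependent sources, for which separation can fail (Gastpar, 2002). If the given system starts to transmit before a frame is complete, the separation architecture must also wait for the frame. Finally, the codes are not claimed to be computationally efficient, and we have not determined the exact additive constant.
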